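# A Sharp Memory Threshold for Local Policy Search in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much internal memory is needed before local search over deterministic finite-state policies can be relied on in partially observable Markov decision processes. We consider problems with fixed numbers $b\ge2$ of observations and $a\ge2$ of actions, a fixed first observation, at most $h+1$ actions per episode, and returns in $[0,1]$. Results are asymptotic in $h$. When search starts from a problem-independent table and improves one entry at a time, securing a fraction $\theta$ of the optimal value takes $\exp((I(\theta)+o(1))b^h)$ memory states, for an explicit function $I$. Above this threshold, hill climbing from a uniformly random table succeeds with high probability, up to its stopping tolerance. Below it, every initialization rule fails on some problem with probability at least $1-1/a-o(1)$.

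We also construct a problem with $O(h)$ states in which memory is harmful. All of its locally optimal reactive policies are optimal. Yet if $N\to\infty$ and $\ln N=o(b^h)$, an arbitrarily large fraction of its $N$-state policies are locally optimal with arbitrarily small value. Perkins's Monte Carlo algorithm, with sample averages and zero initial action values, solves this problem without memory. With $N\to\infty$ and $N=o(a^h)$, it usually never leaves a random initial policy.

## 1 Introduction

Finding the best policy in a restricted class for a partially observable Markov decision process (POMDP) is intractable even for reactive policies [9], so learning algorithms usually aim for a local optimum. Perkins [11] defined action values for deterministic tabular policies so that a policy is greedy exactly when no change of one table entry improves it. He gave a Monte Carlo algorithm whose limit, if it exists, is such a policy, and later gave variants with convergence guarantees [12]. His policy class includes policies with $N$ states of internal memory. It is natural to hope that a generous $N$ would turn the local guarantee into a global one. His experiments point both ways. Every reactive run ended at value 0.243, while runs with two memory states found local optima ranging from 0.119 to 0.622.

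Later evidence is also mixed. Model-based planners escape local optima by adding carefully chosen memory states [7, 13], and longer history windows can narrow the spread of locally optimal values in experiments [2]. On the other hand, randomly initialized memories often train poorly [6, 14]. Toro Icarte et al. [16] give a problem on which stochastic policy improvement from the uniform policy fails for any number of memory bits. We know of no earlier result that determines the memory at which local search becomes reliable.

We find this quantity, including the constant in its exponent. For episodes with a fixed first observation and $h$ further decisions, fewer than $b^h$ memory states suffice to *represent* any deterministic policy based on observations. The number needed for single-entry search to *find* a constant fraction of the optimal value is exponential in $b^h$, and so doubly exponential in $h$. Random initialization attains this bound, and no other initialization improves its exponent. We then show by example that intermediate amounts of memory can be much worse than none.

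The upper bound uses the idea that a large random model already contains a good small one. This is the "lottery ticket" phenomenon, for which polynomial overparameterization suffices in neural network pruning [10]. Our proof adapts Shannon's random covering argument [15].

## 2 POMDPs and Finite-State Memories

Fix an observation set $O$ of size $b\ge2$, an element $o_0\in O$, and an action set $A=\{1,\ldots,a\}$ with $a\ge2$. A POMDP has *depth* $h$ if every episode begins with observation $o_0$, lasts at most $h+1$ actions, and has discounted return in $[0,1]$. The observation $o_0$ may recur. Our examples are undiscounted and pay a single final reward. Scaling a reward at time $t$ by $\gamma^{-t}$ adapts them to any discount rate $\gamma>0$.

Following [11], an $N$-state *controller* is a table
$$g:O\times[N]\to A\times[N].$$
The memory starts in state 1. On seeing $o$ in memory state $m$, the agent consults the *entry* $(o,m)$. The first component of $g(o,m)$, the *label*, is its action. The second, the *pointer*, is its next memory state. Reactive policies are the case $N=1$. A *random controller* is uniformly distributed, so all its labels and pointers are independent.

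Let $V(g)$ be the expected return of $g$. Let $V^*$ be the greatest expected return of a policy that may depend on all past observations and actions.

Two controllers are *neighbors* if they differ in at most one entry. A controller is *$\varepsilon$-locally optimal* if no neighbor is better by more than $\varepsilon$, and *locally optimal* if this holds for $\varepsilon=0$. By Theorem 1 of [11], the locally optimal controllers are those that are greedy with respect to their own action values.

For $\varepsilon>0$, an *$\varepsilon$-hill climber* repeatedly moves to any neighbor that is better by more than $\varepsilon$. It stops within $1/\varepsilon$ moves, at an $\varepsilon$-locally optimal controller.

## 3 Policy Trees and the Rate Function

A *node* is a nonempty word over $O$ of length at most $h$, and a *leaf* is a word of length $h$. There are $T=b+\cdots+b^h$ nodes. A *tree* assigns an action to each node. A deterministic policy is a pair $(x,\tau)$, consisting of a first action and a tree that gives the later actions. Some such pair attains $V^*$. The *tree of memory state $m$* records how a controller responds to each word when started in $m$.

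For trees $\tau$ and $\sigma$, let $\mathrm{Agr}(\tau,\sigma)$ be the set of leaves $u$ such that $\tau$ and $\sigma$ agree on every nonempty prefix of $u$. Now mark each node independently with probability $1/a$, and let $Z_h$ count the leaves whose nonempty prefixes are all marked. If one tree is fixed and the other is uniformly random, then $|\mathrm{Agr}(\tau,\sigma)|$ is distributed as $Z_h$.

For $\lambda\ge0$ and $\theta\in[0,1]$, define
$$\varphi(\lambda)=b\ln\Big(1-\frac1a+\frac{e^\lambda}{a}\Big),\qquad G(\lambda)=\lim_{j\to\infty}b^{-j}\varphi^{(j)}(\lambda),\qquad I(\theta)=\sup_{\lambda\ge0}\{\theta\lambda-G(\lambda)\},$$
where $\varphi^{(j)}$ is the $j$-fold iterate. For $a=b=2$, one has $I(1)=2\ln2$ and, numerically, $I(1/2)\approx0.39$. The following is a standard kind of large deviation estimate for branching processes [1, 3]. We prove the form we need.

**Lemma 1** *The function $I$ is continuous and strictly increasing on $[0,1]$, with $I(0)=0$ and $I(1)=\frac{b}{b-1}\ln a$. For each $\theta\in(0,1]$,*
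$$\Pr\{Z_h\ge\theta b^h\}=\exp\big(-(I(\theta)+o(1))b^h\big).$$

**Proof:** Conditioning on the first level gives $\ln E\,e^{\lambda Z_j}=\varphi^{(j)}(\lambda)$. Since $0\le\varphi(\lambda)\le b\lambda$, the functions $G_j=b^{-j}\varphi^{(j)}$ decrease to a limit $G\ge0$. Markov's inequality gives
$$\Pr\{Z_h\ge\theta b^h\}\le\exp\big(-b^h(\theta\lambda-G_h(\lambda))\big).$$
Letting $h\to\infty$ and then optimizing $\lambda$ proves the upper bound.

For the lower bound we use Cramér's theorem [5, Corollary 2.2.19]. It states that if $S_n$ is a sum of $n$ independent copies of a bounded variable $X$, then for every $y$,
$$n^{-1}\ln\Pr\{S_n\ge ny\}\to-\sup_{\lambda\ge0}\{\lambda y-\ln E\,e^{\lambda X}\}.$$
Fix $j$ and put $c=\frac b{b-1}\ln a$. All nodes of length at most $h-j$ are marked with probability at least $\exp(-cb^{h-j})$. Given this event, $Z_h$ is a sum of $b^{h-j}$ independent copies of $Z_j$. Therefore
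$$\liminf_h b^{-h}\ln\Pr\{Z_h\ge\theta b^h\}\ge-cb^{-j}-\sup_{\lambda\ge0}\{\theta\lambda-G_j(\lambda)\}\ge-cb^{-j}-I(\theta).$$
Now let $j\to\infty$.

Clearly $I(0)=0$, and $\Pr\{Z_h=b^h\}=a^{-T}$ gives $I(1)=c$. As a finite supremum of affine functions, $I$ is convex and lower semicontinuous on $[0,1]$, hence continuous there. For $\theta>0$, choose $j$ with $G_j'(0)=a^{-j}<\theta$. Then $\theta\lambda-G(\lambda)\ge\theta\lambda-G_j(\lambda)>0$ for small $\lambda>0$, so $I(\theta)>0$. Convexity now gives strict monotonicity. ∎

## 4 The Memory Threshold and Its Analysis

The next two theorems locate the threshold from above and from below.

**Theorem 1** *Fix $\theta\in(0,1]$ and $\delta>0$, and let $N\ge\exp((I(\theta)+\delta)b^h)$. With probability $1-o(1)$, a random $N$-state controller $g$ has the following property. In every POMDP of depth $h$, every controller that differs from $g$ in at most $K=\exp(\delta b^h/4)$ entries has a neighbor of value at least $\theta V^*$.*

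On this event, every $\varepsilon$-hill climber started at $g$ with $\varepsilon\ge1/K$ ends with value at least $\theta V^*-\varepsilon$. Likewise, any locally optimal limit of Perkins's algorithm that differs from $g$ in at most $K$ entries has value at least $\theta V^*$.

**Proof:** If $\theta=1$, put $\theta_1=1$ and $\eta=1/4$. Otherwise choose $\theta_1\in(\theta,1)$ and $\eta\in(0,1/4)$ with
$$I(\theta_1)\le I(\theta)+\delta/8,\qquad(1-2\eta)\theta_1\ge(1+\eta)\theta.$$
Throughout, $h$ is sufficiently large.

*Finding disjoint trees.* Let $S=1+b+\cdots+b^{h-1}$ and $M=\lfloor N/(4S^2)\rfloor$. Keep a set $U$ of used memory states, initially $\{1\}$, and make $M$ attempts. An attempt picks a state outside $U$ and adds it to $U$. It then reveals pointers breadth first, adding their targets to $U$, until it has reached all states at depth $h-1$. It is abandoned if a pointer leads to a state already in $U$.

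At all times $|U|\le1+MS\le N/(2S)$. An attempt reveals fewer than $S$ pointers, none of them previously seen, so it succeeds with conditional probability at least $1/2$. By Hoeffding's inequality, at least $n=\lfloor M/4\rfloor$ attempts succeed, except with probability $e^{-M/8}$.

Let $m_1,\ldots,m_n$ be the starting states of the first $n$ successes, and let $\tau_1,\ldots,\tau_n$ be their trees. These trees use disjoint sets of entries, use a different entry at every node, and avoid memory state 1. No label has been revealed, so the trees are independent and uniform. Also $n\ge\exp((I(\theta)+3\delta/4)b^h)$.

*Covering every target.* Fix a tree $\sigma$, and call $i$ *good* if $|\mathrm{Agr}(\tau_i,\sigma)|\ge\theta_1b^h$. Let $p$ be the probability of this event. By Lemma 1,
$$\mu:=np\ge\exp(\delta b^h/2).$$
The probability that $i$ is good and $u\in\mathrm{Agr}(\tau_i,\sigma)$ is the same for every leaf $u$, by symmetry. Summing over $u$ shows that it is at least $\theta_1p$.

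By Chernoff bounds, each of the following fails with probability $e^{-\Omega(\mu)}$:

- At most $(1+\eta)\mu$ indices are good.
- A given leaf lies in $\mathrm{Agr}(\tau_i,\sigma)$ for at least $(1-\eta)\theta_1\mu$ good indices.

There are only $a^Tb^h=e^{O(b^h)}$ pairs $(\sigma,u)$, so with probability $1-o(1)$ both statements hold for all of them.

Let $g'$ differ from $g$ in at most $K\le\eta\theta_1\mu$ entries. Let $J$ be the set of good indices whose trees use no changed entry. At most $K$ good indices are excluded, so $J$ is nonempty. Moreover, each leaf lies in $\mathrm{Agr}(\tau_i,\sigma)$ for at least a fraction $\theta$ of the $i\in J$. For $\theta<1$ this follows from the choice of $\eta$. For $\theta=1$, every good tree equals $\sigma$.

*From agreement to value.* Take any POMDP of depth $h$, with optimal policy $(x,\sigma)$. Assign to each episode the leaf formed by the observations acted on after the first, padded with $o_0$ if the episode is short. Under the optimal policy, let $w(u)\ge0$ be the expectation of the return times the indicator that this leaf is $u$. Then $\sum_uw(u)=V^*$.

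If $u\in\mathrm{Agr}(\tau,\sigma)$, the policies $(x,\tau)$ and $(x,\sigma)$ act identically on episodes with leaf $u$. Since returns are nonnegative,
$$V(x,\tau)\ge\sum_{u\in\mathrm{Agr}(\tau,\sigma)}w(u).$$
Averaging over $J$ gives an $i\in J$ with $V(x,\tau_i)\ge\theta V^*$. Set the entry $(o_0,1)$ of $g'$ to $(x,m_i)$. Because $\tau_i$ avoids memory state 1, this neighbor executes $(x,\tau_i)$. ∎

The matching lower bound holds for every initialization. It also covers changes of several entries at once.

**Theorem 2** *Fix $\theta\in(0,1)$ and $\delta>0$. Suppose $k\ge1$ and*
$$k\ln(2aNT)\le(I(\theta)-\delta)b^h.$$
*For every distribution over $N$-state controllers, there is a POMDP of depth $h$ with $V^*=1$ in which the following holds with probability at least $1-1/a-o(1)$. The sampled controller has value $\theta$, and no change of at most $k$ entries improves it.*

**Proof:** For a pair $(x,\sigma)$, define a POMDP as follows. Any first action other than $x$ ends the episode with return $\theta$. After $x$, the agent sees $h$ independent uniform observations. It earns 1 if all its answers agree with $\sigma$, and 0 otherwise. Thus $V^*=1$, and $(x,\tau)$ has value $b^{-h}|\mathrm{Agr}(\tau,\sigma)|$.

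Fix a controller $g$. We count the policies executed by controllers within $k$ changes of $g$. List the $T+1$ decision points, including the first action, in breadth-first order. For each changed entry that is used, record its new contents and the first point at which it is used. The entry consulted at a point is determined by the pointers at earlier points. Hence $g$ and the record determine the policy. There are at most
$$\big((T+1)aN+1\big)^k\le(2aNT)^k$$
records. The resulting list of policies does not depend on the POMDP.

Choose $(x,\sigma)$ uniformly and independently of $g$. By Lemma 1 and a union bound, the probability that some listed tree $\tau$ has $|\mathrm{Agr}(\tau,\sigma)|\ge\theta b^h$ is at most $\exp(-(\delta-o(1))b^h)$. Outside this event, no listed policy has value above $\theta$. With probability $1-1/a$, the first action of $g$ is not $x$, and then $V(g)=\theta$. Averaging over $g$ shows that some fixed $(x,\sigma)$ has the stated property. ∎

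Since $\ln T=o(b^h)$, the two exponents match when $k=1$.

**Corollary 1** *Fix $\theta\in(0,1]$. Let $N^*$ be the least $N$ for which one $N$-state controller has, in every POMDP of depth $h$, a neighbor of value at least $\theta V^*$. Then*
$$\ln N^*=(I(\theta)+o(1))\,b^h.$$

**Proof:** Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with $k=1$ to a single controller and any $\theta'<\theta$. Then use the continuity of $I$. ∎

## 5 An Example in Which Memory Hurts

The POMDPs of Theorem 2 are large, and their optimal policies are arbitrary trees. For random controllers, the same lower bound holds on a small problem that needs no memory at all.

Fix $L\ge1$ and $\theta\in(0,1)$. The POMDP $C_h$ has two phases.

- The *gate* lasts $L$ steps, each showing $o_0$. Action 1 continues, and any other action ends the episode with return $\theta$.
- The *test* lasts $h$ steps, with independent uniform observations. The return is 1 if the answers are *consistent*, meaning that equal observations in the test received equal actions. Otherwise it is 0.

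The hidden state records the step, the current observation and the answers given so far, so $O(h)$ states suffice. The depth is $h+L-1$, and $V^*=1$. The gate is a short combination lock, as in [8]. The test, like the example in Appendix B of [11], makes the return depend on repeated answers to one observation.

Every reactive policy is consistent. It has value 1 if it answers $o_0$ with action 1, and otherwise one change gives it value 1. Thus *every locally optimal reactive policy is optimal.*

**Theorem 3** *Fix $\delta>0$. Let $N\to\infty$ with $h$, subject to $N\le\exp((I(\theta)-\delta)b^h)$. In $C_h$, a fraction at least $1-a^{-L}-o(1)$ of all $N$-state controllers are locally optimal with value $\theta$.*

*Moreover, there is a constant $\eta>0$ such that these controllers may also be required to be local maxima among stochastic controllers: moving every entry by at most $\eta/h$ in total variation cannot raise the value.*

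If $\ln N=o(b^h)$, the theorem applies to every $\theta$ and $L$. The trapped fraction is then as near 1, and the trapped value as near 0, as we please. For $L=1$, Theorem 1 shows that the range of $N$ is sharp. It also shows that hill climbing comes within its tolerance of the optimum again once $\ln N\ge(I(1)+\delta)b^h$.

Let $W(g)$ be the probability that $g$ earns return 1. If $g$ passes the gate, then $V(g)=W(g)$. If it fails, then $V(g)=\theta$ and $W(g)=0$. The first lemma reduces questions about neighbors to questions about one random controller.

**Lemma 2** *Let $F\ge0$ vanish on controllers that fail the gate. For a random controller $g$,*
$$E\Big[\mathbf 1\{g\text{ fails}\}\sum_{g'\text{ a neighbor of }g}F(g')\Big]\le LaN\,E[F(g)].$$

**Proof:** If $g'$ passes and its neighbor $g$ fails, they differ at one of the at most $L$ entries that $g'$ uses in the gate. So each passing controller has at most $LaN$ failing neighbors. Exchange the order of summation. ∎

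The next two estimates, for a random controller $g$, are proved in the Appendices. They also hold for $L=0$, when the test starts at once.

**Lemma 3** *Under the conditions on $N$ in Theorem 3, $\Pr\{W(g)\ge\theta\}=o(1/N)$.*

**Lemma 4** *If $N\to\infty$ and $N=o(a^h)$, then $E[W(g)]=o(1/N)$.*

**Proof of Theorem 3:** With probability $1-O(L^2/N)$, the pointers along the word $o_0^L$ visit distinct states. So $g$ fails the gate with probability at least $1-a^{-L}-o(1)$. An improving neighbor of a failing controller has $W>\theta$. Apply Lemma 2 with $F=\mathbf 1\{W\ge\theta\}$. By Lemma 3, the probability that $g$ fails and has an improving neighbor is $o(1)$.

For the second claim, choose $\eta\in(0,\theta)$ with $I(\theta-\eta)>I(\theta)-\delta/2$. Apply Lemma 3 with $L=0$ and level $\theta-\eta$, and take a union bound over the $N$ starting states. With probability $1-o(1)$, every memory state of $g$ passes the test with probability less than $\theta-\eta$.

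A perturbed controller can be coupled with $g$ through the $h$ test steps, except with probability $\eta$. It therefore earns at most $\theta$ in expectation from any memory state at which it enters the test. Leaving at the gate also earns $\theta$. ∎

Theorem 3 stops any search that accepts only true single-entry improvements. Algorithm 1 of [11] works with noisy estimates, so it needs a separate argument.

That algorithm keeps estimates $Q(\rho,y)$ for each entry $\rho$ and possible contents $y$. It also keeps a set $\Gamma$ of entries seen under the current controller $g$, which is emptied whenever $g$ changes. Before each episode, any $g(\rho)$ that does not maximize $Q(\rho,\cdot)$ is replaced by a maximizer. There are two kinds of episode.

- An on-policy episode runs $g$. Each entry $\rho$ that occurs is added to $\Gamma$, and $Q(\rho,g(\rho))$ is updated.
- An off-policy episode runs $g$ with one $\rho\in\Gamma$ set to some $y\ne g(\rho)$. It updates only $Q(\rho,y)$, and adds to $\Gamma$ the entries met before the first occurrence of $\rho$.

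In $C_h$, every update target is the return of the episode. We use the settings of the experiments in [11]. Estimates are sample averages, an episode is on-policy with probability $1/(|\Gamma|+1)$, and off-policy choices are uniform. We start from $Q\equiv0$ and a random controller.

**Theorem 4** *Run this algorithm on $C_h$. If $N=1$, then almost surely its policy is optimal from some episode on. If $N\to\infty$ and $N=o(a^h)$, then with probability at least $1-a^{-L}-o(1)$ it keeps its initial controller forever, and that controller has value $\theta$.*

**Proof:** Let $N=1$. Every update of $Q(o_0,1)$ has target 1, and every update for another action at $o_0$ has target $\theta$. So once $Q(o_0,1)$ has been updated, action 1 is selected at $o_0$ forever. That update occurs in the first episode if $g(o_0)=1$. Otherwise, until it occurs, each later episode tries action 1 with probability $1/(2(a-1))$.

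Now let $N\to\infty$, suppose $g$ fails the gate, and consider the run up to the first change of controller. The first episode is on-policy. It puts the entries used by $g$ into $\Gamma$ and sets their on-policy estimates to $\theta$, where they remain. No other entry joins $\Gamma$ or is updated.

Each off-policy estimate is either still 0 or an average of independent returns of one neighbor $g'$. If $g'$ fails the gate, this average is $\theta$ and causes no change. If $g'$ passes, the returns are Bernoulli with mean $W(g')$. Sample averages form a reverse martingale, so Doob's maximal inequality bounds the probability that they ever exceed $\theta$ by $W(g')/\theta$.

By Lemmas 2 and 4, the probability that $g$ fails the gate and is ever changed is at most $LaN\,E[W(g)]/\theta=o(1)$. As before, $g$ fails with probability at least $1-a^{-L}-o(1)$. ∎

## 6 Conclusion

Memory can turn Perkins's local guarantee into a global one, but at a doubly exponential price. For episodes of depth $h$, a fraction $\theta$ of the optimal value costs $\exp((I(\theta)+o(1))b^h)$ states under the best problem-independent initialization. Below that size, extra memory can fill the policy space with poor local optima even when the reactive policy space has none.

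The local optima we exhibit are not strict, because unused entries can be changed without effect. Methods that deliberately train such entries, or build new memory states as in [7, 13], are not subject to our bounds. For Algorithm 1 itself, we proved failure on $C_h$ only for $N=o(a^h)$. Whether its sampling noise lets it escape somewhere between that range and the threshold remains open.

## Appendix A: Random Controllers Rarely Do Well on the Test

We prove Lemma 3, first for random trees and then for controllers.

Let $q_n(\theta)$ be the probability that a uniform tree of depth $n$ answers at least $\theta b^n$ of its leaves consistently. Call a node *new* if its last letter does not occur earlier in it. The number of new nodes is
$$f_n=\sum_{t=1}^nb(b-1)^{t-1}=o(b^n).$$
Mark any other node if its action equals the action at the prefix where its last letter first occurred. That prefix is a new node. Mark the new nodes using separate coins of bias $1/a$.

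Conditioning on the actions at new nodes shows that all marks are independent, each with probability $1/a$. A leaf is answered consistently exactly when its prefixes that are not new are all marked. Independently of these marks, all new nodes are marked with probability $a^{-f_n}$. Hence, by Lemma 1,
$$q_n(\theta)\le a^{f_n}\Pr\{Z_n\ge\theta b^n\}=\exp\big(-(I(\theta)-o(1))b^n\big).\tag{1}$$

A controller differs from a tree because memory states can repeat. We handle this by showing that a small ball almost never contains two repetitions, a device familiar from random regular graphs [4].

Put $\ell=\min\{h,\lfloor\frac15\log_bN\rfloor\}$, which tends to infinity. Let $m$ be the memory state reached from 1 by the word $o_0^L$. Let $W_\ell$ be the fraction of words of length $\ell$ answered consistently from $m$. Then $W(g)\le W_\ell$.

Reveal, breadth first, all pointers of states within distance $L+\ell-1$ of state 1. There are at most $B=2b^{L+\ell}$ of them. Call a pointer a *collision* if it leads to a state already discovered. Each is a collision with conditional probability at most $B/N$. The labels are independent of everything revealed. There are three cases.

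*Two or more collisions.* This has probability at most $B^4/N^2=O(N^{-6/5})$.

*No collision.* The depth-$\ell$ tree of $m$ is uniform, so $W_\ell\ge\theta$ with conditional probability $q_\ell(\theta)$. If $\ell=h$, then (1) and the bound on $N$ give $Nq_\ell(\theta)\to0$. If $\ell<h$, then $N<b^{5(\ell+1)}$, and (1) gives the same conclusion.

*Exactly one collision.* This has probability at most $B^2/N$. The other revealed pointers form a rooted tree on the discovered states. Call the path in it from state 1 to the state that owns the colliding pointer the *spine*.

A walk that leaves the spine cannot return along revealed pointers. From each state on the spine, at most one observation stays on the spine. So, with $d=\lfloor\ell/2\rfloor$, at most one word of length $d$ leads from $m$ to the spine.

Every other word of length $d$ leads to a state $v$ off the spine, at distance at most $L+d$ from state 1. The states within $\ell-d-1$ steps of $v$ have all their pointers revealed, and none of these is a collision. The depth-$(\ell-d)$ tree of $v$ is therefore uniform.

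If $W_\ell\ge\theta$, one of these at most $b^d$ states answers a fraction at least $\theta-b^{-d}\ge\theta/2$ of its leaves consistently. By (1) and $I(\theta/2)>0$, this has conditional probability at most
$$b^dq_{\ell-d}(\theta/2)=o(B^{-2}).$$

Each of the three cases contributes $o(1/N)$. ∎

## Appendix B: The Mean Score of a Random Controller

We prove Lemma 4. Put $\ell=\min\{h,\lceil2\log_aN\rceil\}$ and $n=L+\ell$. Then $\ell\to\infty$, $n^4=o(N)$ and $Na^{-\ell}\to0$.

Follow the pointers of $g$ along $o_0^L$ and then along $\ell$ random test observations, revealing each pointer when it is first used. The probability that these $\ell$ answers are consistent is at least $E[W(g)]$.

Suppose the test steps use $D$ distinct entries. These fall into at most $b$ groups according to their observation, and consistency requires the labels in each group to be equal. The labels are independent of the walk, so this has probability at most $a^{b-D}$.

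Call a newly revealed pointer a collision if it leads to a state already visited. At least one collision occurs with probability at most $n^2/N$, and at least two with probability at most $n^4/N^2$. With no collision, $D=\ell$.

Just after the first collision, each visited state has exactly one revealed entry. The walk reuses revealed entries for an unbroken run of steps, and each test step continues this run with probability $1/b$. Given the first collision, the run therefore contains at least $\ell/2$ test steps with probability at most $b^{-\ell/2}$. After the run, every entry used is new unless there is a second collision. So if the run is shorter and there is no second collision, then $D\ge\ell/2$.

Combining these cases,
$$E[W(g)]\le a^{b-\ell}+\frac{n^2}{N}\Big(b^{-\ell/2}+a^{b-\ell/2}\Big)+\frac{n^4}{N^2}=o(1/N).$$
∎
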